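# Hidden Disagreement in Fractional Preference Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to make a group decision is to fit a random utility model to each agent, add up the resulting distributions over rankings, and apply a voting rule to this *fractional profile*. We ask whether the profile can tell a unanimous group from a slightly divided one. We prove a dichotomy for at least four alternatives and i.i.d. noise whose density is positive, analytic, and satisfies a mild integrability condition. Under Gaussian or log-gamma noise, which covers the Thurstone and Plackett-Luce models, every unanimous group has exactly the same profile as divided groups whose utilities are arbitrarily close to its own. Under every other such noise, this fails at almost every utility vector. For Gaussian and log-gamma noise, we also characterize all group averages that the profile determines. As an application, under these noises and in the limit of weak preferences, the worst-case utilitarian regret of Borda over weighted electorates is within a factor 4.5 of that of the best deterministic rule, for every fixed number of alternatives.

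## 1 Introduction

Two tables of four friends are each choosing among desserts A, B and C. Everyone is described by a Plackett-Luce model. At the first table all four have weights (2, 1, 1), so all favor A. At the second table two have weights (4, 1, 1), one has (2, 3, 1) and one has (2, 1, 3), so each dessert is somebody's favorite. Can a voting rule notice that the second table is divided?

If it is applied to the expected ballots, it cannot. Each of the six rankings has the same expected count at the two tables (Appendix A).

Mohsin et al. [11] propose to make group decisions in this way. They learn a Plackett-Luce (PL) or Thurstone Case V (TV) model for each agent, and show how to compute winners of the fractional profile efficiently. Their method starts from cardinal utilities but passes only the profile to the voting rule.

Some loss is inevitable, because any distribution with full support is a mixture of almost deterministic agents. For a nearly unanimous group, however, one would expect little loss. With $m$ alternatives, the means and covariances of the utilities are about $m^2/2$ numbers, while the profile has $m!-1$ degrees of freedom. This suggests our question:

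> *What does a fractional profile reveal about a nearly unanimous group, and how does the answer depend on the random utility model?*

**Our Contributions.** Our main result is a **dichotomy** (Theorem 5.1), for $m\ge4$ and i.i.d. noise that is regular in the sense of Definition 3.1. If the noise is neither Gaussian nor log-gamma, the expectation above is correct: near almost every utility vector, the profile determines means and covariances up to a third-order error. If the noise is Gaussian or log-gamma, arbitrarily small disagreement can be exactly invisible, at every utility vector and however large $m$ is. Both models used in [11] are therefore exceptional.

For Gaussian and log-gamma noise we give a **complete description of what the profile retains** (Section 4). A smooth function of an agent's utilities has its group average determined by the profile exactly when it solves $m$ explicit differential equations. From this we find, up to constant factors, the set of profiles that groups of small spread can produce.

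Finally, we derive a **consequence for voting** (Section 6). Suppose the noise is Gaussian or log-gamma, agents may be weighted, and each agent's utilities have range at most $\varepsilon$. For fixed $m$ and $\varepsilon\to0$, the optimal regret of a deterministic rule has order $\varepsilon^3$, and Borda is optimal within a factor 4.5. Under Cauchy noise and for large $m$, regret $O(\varepsilon^4)$ is attainable.

## 2 Related Work and Discussions

The closest work concerns identifiability of mixtures. Zhao, Piech and Xia [17] show that mixtures of $k$ PL models are not identifiable when $m\le 2k-1$, and give positive results for larger $m$. Zhang et al. [16] prove generic identifiability for two components. These results fix the noise and bound the number of components. We bound the distance between components instead, and classify the noise.

Some exact mixture identities are classical. Adding i.i.d. Gaussian effects to TV utilities only rescales the model, and positive stable multipliers do the same for PL [9]. Those mixtures have unbounded support. The identity in Proposition 4.5(a) is in the spirit of the lookdown construction in population genetics [2], and may be implicit there.

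Gamma ranking models were studied by Stern [14]. The Gaussian and log-gamma laws are known as the location families that are one-parameter exponential families [4], and this property drives Lemma 4.1. Our converse assumes only a property of ranking probabilities. It is in the tradition of Yellott's characterization of Gumbel noise [15], and its last step is the characteristic-function argument of [10, 15]. The dimension count in Theorem 4.2 parallels results on harmonic polynomials of the symmetric group [13] and on vector fields acting on tensor products [3].

Gölz, Haghtalab and Yang [6] and Alipour and Goyal [1] study multiplicative distortion for Bradley-Terry and PL voters, mainly for strong preferences. Their lower bounds restrict either the rule or the data. Ours concerns additive regret for weak preferences, and allows any deterministic rule on the whole distribution of rankings.

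## 3 Preliminaries

**Random Utility Models.** Let $\mathcal A=\{a_1,\dots,a_m\}$ with $m\ge2$. An agent with utility vector $\theta\in\mathbb R^m$ ranks the alternatives in decreasing order of $\theta_j+Z_j$, where the $Z_j$ are i.i.d. with density $g$ and distribution function $G$. Let $\pi_\theta(\sigma)$ be the probability of ranking $\sigma$. The probability of $a_j\succ a_l$ is $D(\theta_j-\theta_l)$, where $D$ is the distribution function of $Z_2-Z_1$.

Adding a constant to all utilities changes nothing. We therefore view utility vectors as points of $\mathcal U=\mathbb R^m/\mathbb R\mathbf 1$, and functions on $\mathcal U$ as functions on $\mathbb R^m$ invariant under such shifts. We use the norm $\|x\|=\max_jx_j-\min_jx_j$, with closed balls $B(\theta,\varepsilon)$, and write $\partial_j=\partial/\partial\theta_j$.

**Definition 3.1 (Regular noise).** The density $g$ is *regular* if it is positive on $\mathbb R$ and, for some $\eta>0$, extends holomorphically to $|\mathrm{Im}\,z|<\eta$ with $\int\sup_{|z-x|<\eta}|g(z)|\,dx<\infty$.

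Gaussian, Gumbel, logistic and Student densities are regular. By Cauchy's estimates, all derivatives of a regular $g$ are integrable and vanish at infinity. Also $\pi_\theta(\sigma)$ is real-analytic in $\theta$ and may be differentiated under the integral sign.

**Definition 3.2 (Exceptional noise).** The density $g$ is *exceptional* if it is Gaussian or log-gamma. Here log-gamma means $g(x)\propto\exp(kcx-\lambda e^{cx})$ with $k,\lambda>0$ and $c\ne0$. Equivalently, $\psi=g'/g$ satisfies
$$\psi'=c\psi-\kappa\qquad\text{for some }c\in\mathbb R,\ \kappa>0 .$$

Exceptional densities are regular, and every such pair $(c,\kappa)$ occurs. PL has $(c,\kappa)=(-1,1)$ and weights $w_j=e^{\theta_j}$. TV, with variance $1/2$, has $(c,\kappa)=(0,2)$.

**Fractional Preference Profiles.** An *electorate* is a finitely supported probability distribution $\mu$ on $\mathcal U$, whose support points are its *types*. Its fractional profile is $F(\mu)=\int\pi_\theta\,d\mu(\theta)$. For $n$ equally weighted agents, this is the sum-fractional profile of [11] divided by $n$. General weights also cover the mixture models used there. A voting rule $r$ is any map from profiles to alternatives, and $r(F)$ is the fractional-profile winner (FP-winner).

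**Definition 3.3 (Ballot statistic).** A *ballot statistic* is a function $f(\theta)=\sum_\sigma s(\sigma)\pi_\theta(\sigma)$ with $s\in\mathbb R^{m!}$.

Among electorates on a given set, $F(\mu)$ determines $\int f\,d\mu$ if and only if $f$ agrees there with a ballot statistic. The "if" part is clear. Conversely, a linear dependence among the vectors $\pi_\theta$ splits into two electorates with the same profile. So if $F(\mu)$ determines the average, then $\pi_\theta\mapsto f(\theta)$ extends linearly.

**Definition 3.4 (Imitation).** An *imitation* of $\theta$ is an electorate $\mu$, other than the point mass at $\theta$, with $F(\mu)=\pi_\theta$. We call $\theta$ *imitable* if it has an imitation on $B(\theta,\varepsilon)$ for every $\varepsilon>0$.

Since $D$ is strictly increasing, an imitation has at least two types.

## 4 Fractional Profiles under Exceptional Noise

Throughout this section, $g$ is exceptional and $m\ge2$. Proofs are in Appendix B.

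### 4.1 Characterizing Ballot Statistics

Put $E_c(x)=(e^{cx}-1)/c$, with $E_0(x)=x$. Define the operators
$$M_j=e^{c\theta_j}\partial_j+\kappa E_c(\theta_j),\qquad L_r=\sum_{j=1}^mM_j^{\,r-1}\partial_j\quad(r\ge1).$$
Thus $L_1=\sum_j\partial_j$, and
$$L_2=\sum_j\big(e^{c\theta_j}\partial_j^2+\kappa E_c(\theta_j)\partial_j\big).\tag{1}$$
A ranking is unchanged when one increasing map is applied to all perceived utilities. For exceptional noise, this invariance yields differential equations in $\theta$.

**Lemma 4.1.** *Every ballot statistic $f$ satisfies $L_rf=0$ for all $r\ge1$.*

These equations have no other solutions, even locally. Let $I(m,d)$ be the number of permutations of $m$ objects with $d$ inversions. Let $\mathcal H_d(\theta)$ be the space of homogeneous polynomials $h$ of degree $d$ satisfying the constant-coefficient equations
$$\sum_j\alpha_j^{r-1}\partial_j^rh=0\quad(1\le r\le m),\qquad\text{where }\alpha_j=e^{c\theta_j}.$$
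The *leading term* of a function at $\theta$ is its lowest nonzero homogeneous Taylor term there.

**Theorem 4.2.**

*(a) A smooth function $f$ on a nonempty connected open subset of $\mathbb R^m$ is the restriction of a ballot statistic if and only if $L_1f=\dots=L_mf=0$.*

*(b) At every $\theta$, the leading terms of degree $d$ of ballot statistics are exactly the nonzero elements of $\mathcal H_d(\theta)$, and $\dim\mathcal H_d(\theta)=I(m,d)$.*

For example, quadratic forms on $\mathcal U$ have dimension $\binom m2$, while $I(m,2)=\binom m2-1$. Exactly one second moment is lost, whatever the value of $m$.

### 4.2 Nearly Unanimous Electorates

Fix $\theta$ and let $N=m!-1$. By Theorem 4.2, the ballot statistics have a basis $1,f_1,\dots,f_N$ in which the leading terms $h_i$ of the $f_i$ form a basis of $\bigoplus_{d\ge1}\mathcal H_d(\theta)$. Fix any such basis and let $d_i=\deg h_i$. Constants in this subsection may depend on $g$, $m$, $\theta$ and the basis.

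**Theorem 4.3.** *There are $\rho,C>0$ such that, for all small $\varepsilon$, the set of vectors $(\int f_i\,d\mu)_{i\le N}$ over electorates $\mu$ on $B(\theta,\varepsilon)$ contains the box $\prod_i[-\rho\varepsilon^{d_i},\rho\varepsilon^{d_i}]$ and is contained in the box $\prod_i[-C\varepsilon^{d_i},C\varepsilon^{d_i}]$.*

So the attainable profiles surround $\pi_\theta$ on all sides, with $I(m,d)$ directions of width about $\varepsilon^d$. A nearly unanimous group can even reproduce the profile of a group containing a small faction with arbitrary ballots.

**Corollary 4.4.** *Let $t(\varepsilon)$ be the largest $t\in[0,1]$ such that, for every distribution $P$ over rankings, $(1-t)\pi_\theta+tP$ is the profile of an electorate on $B(\theta,\varepsilon)$. Then $t(\varepsilon)=\Theta(\varepsilon^{m(m-1)/2})$ as $\varepsilon\to0$. Moreover, $\theta$ is imitable. For each $\varepsilon>0$ and all sufficiently large $n$, the imitation can consist of $n$ equally weighted agents.*

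For PL there is an explicit imitation with the fewest possible types.

**Proposition 4.5.**

*(a) Let $\mathrm{PL}(w)$ be the PL distribution with weights $w$. For every $x>-\min_jw_j$,*
$$\mathrm{PL}(w)=\sum_{j=1}^m\frac{w_j}{w_1+\dots+w_m}\,\mathrm{PL}(w+xe_j).$$

*(b) For every exceptional noise and every $\theta$, there is $\varepsilon>0$ such that each imitation of $\theta$ on $B(\theta,\varepsilon)$ has at least $m$ types.*

## 5 Which Models Hide Disagreement?

Our main theorem shows that no other regular noise behaves in this way.

**Theorem 5.1.** *Let $g$ be regular and $m\ge4$.*

*(a) If $g$ is Gaussian or log-gamma, every $\theta\in\mathcal U$ is imitable.*

*(b) Otherwise, there is a closed null set $\mathcal N\subset\mathcal U$ with the following property. For every $\theta\notin\mathcal N$ and every polynomial $q$ on $\mathcal U$ of degree at most two, some ballot statistic satisfies*
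$$f(\theta+x)=q(x)+O(\|x\|^3).$$
*In particular, no $\theta\notin\mathcal N$ is imitable.*

In case (b), the mean and second moments of an electorate on $B(\theta,\varepsilon)$ are linear functions of its profile, up to $O(\varepsilon^3)$.

The proof first shows that a missing second moment gives a linear relation among the derivatives $\partial_j\pi$ and $\partial_j^2\pi$. If such relations exist on a set of positive measure, their consistency across triples of alternatives forces them to be the operator (1). A maximum principle then identifies the noise.

**Corollary 5.2.** *Let $g$ be regular and $m\ge4$. If $g$ is exceptional, no nonconstant ballot statistic has a local maximum on $\mathcal U$. Otherwise, almost every point of $\mathcal U$ is a strict local maximum of some ballot statistic.*

This applies to the randomized setting of [11], where each agent independently draws a ballot. Under any rule, the probability that a given alternative wins is a ballot statistic of each single agent's utility vector. Under PL or TV, it is therefore either constant or can be increased by an arbitrarily small change from every starting point.

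## 6 Utilitarian Regret of FP-Winners

We now consider agents whose utilities have range at most $\varepsilon$. Define
$$\mathrm{Reg}(r,\varepsilon)=\sup_\mu\ \max_j\int\big(\theta_j-\theta_{r(F(\mu))}\big)\,d\mu(\theta),$$
where $\mu$ ranges over electorates on $B(0,\varepsilon)$. Borda uses only $m$ linear functions of the profile. The next theorem limits what the remaining information is worth.

**Theorem 6.1.** *Let $g$ be exceptional and fix $m\ge2$. As $\varepsilon\to0$,*
$$\Big(\frac{\kappa}{108}-o(1)\Big)\varepsilon^3\ \le\ \inf_r\mathrm{Reg}(r,\varepsilon)\ \le\ \mathrm{Reg}(\mathrm{Borda},\varepsilon)\ \le\ \Big(\frac{\kappa}{24}+o(1)\Big)\varepsilon^3 .$$
*The infimum is over all deterministic rules, which may depend on $g$ and $\varepsilon$.*

The cubic lower bound does not hold for every noise.

**Proposition 6.2.** *Let $g$ be regular, and suppose that $1,\psi,\psi',\psi^2$ are linearly independent, where $\psi=g'/g$. For every sufficiently large $m$, some positional rule with a real, not necessarily monotone, score vector has regret $O(\varepsilon^4)$ as $\varepsilon\to0$.*

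The hypothesis holds for Cauchy noise, where $\psi(x)=-2x/(1+x^2)$.

## 7 Discussion and Future Work

PL and TV are usually chosen for convenience. Within regular i.i.d. models on four or more alternatives, they belong to the only family in which every consensus can be imitated by a nearby divided group.

Three questions remain open. For $m=2$ every $\theta$ is imitable under every regular noise, and we do not know whether Theorem 5.1(b) holds for $m=3$. For TV we know that nearby imitations need at least $m$ types, but not how many suffice. Finally, the $o(1)$ term in the lower bound of Theorem 6.1 depends on $m$, so the optimal regret for fixed $\varepsilon$ and $m\to\infty$ is undetermined.

## A Numerical Example for Fractional Profiles

The opening example is Proposition 4.5(a) with $w=(2,1,1)$ and $x=2$.

| Ranking | (4,1,1), two agents | (2,3,1) | (2,1,3) | Average over four agents | (2,1,1) |
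|---|---|---|---|---|---|
| A≻B≻C | 1/3 | 1/4 | 1/12 | 1/4 | 1/4 |
| A≻C≻B | 1/3 | 1/12 | 1/4 | 1/4 | 1/4 |
| B≻A≻C | 2/15 | 1/3 | 1/15 | 1/6 | 1/6 |
| B≻C≻A | 1/30 | 1/6 | 1/10 | 1/12 | 1/12 |
| C≻A≻B | 2/15 | 1/15 | 1/3 | 1/6 | 1/6 |
| C≻B≻A | 1/30 | 1/10 | 1/6 | 1/12 | 1/12 |

## B Various Proofs

We use four published facts.

- **Maximum principle** [5]. Suppose $\sum_j(\alpha_j\partial_j^2+\beta_j\partial_j)f=0$ on a connected open set, with continuous coefficients and all $\alpha_j>0$. If $f$ is $C^2$ and attains its maximum or minimum, it is constant.
- **Analyticity** [8]. If these coefficients are also analytic, every smooth solution is analytic.
- **Complete intersections** [7]. If $m$ homogeneous polynomials in $m$ variables, of positive degrees $r_1,\dots,r_m$, have only the origin as a common complex zero, then the quotient by their ideal has Hilbert series $\prod_i(1+z+\dots+z^{r_i-1})$.
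- **Averaging sets** [12]. Take a path-connected space with a probability measure of full support, and a nonconstant continuous integrable map to a Euclidean space. For all large $n$, the integral of the map equals its average over some set of $n$ points.

### Proof for Lemma 4.1

We have
$$M_jg(t-\theta_j)=\big[-e^{c\theta_j}\psi(t-\theta_j)+\kappa E_c(\theta_j)\big]g(t-\theta_j).$$
The derivative of the bracket in $\theta_j$ is $e^{c\theta_j}(\psi'-c\psi+\kappa)(t-\theta_j)=0$. So the bracket equals $v(t):=-\psi(t)$. Since $M_j$ commutes with $\partial_t$ and with multiplication by $v(t)$,
$$M_j^{r-1}\partial_j\,g(t-\theta_j)=-\partial_t\big(v(t)^{r-1}g(t-\theta_j)\big).$$
Let $p_\theta(u)=\prod_jg(u_j-\theta_j)$ and $V(u)=(v(u_j)^{r-1})_j$. Then $L_rp_\theta=-\mathrm{div}_u(p_\theta V)$.

The probability $\pi_\theta(\sigma)$ is the integral of $p_\theta$ over the cone of vectors ordered as $\sigma$. Apply the divergence theorem to the intersection of this cone with $[-R,R]^m$. On a wall $u_j=u_l$ we have $V_j=V_l$, so the flux is zero. On a face $u_j=\pm R$ the flux has absolute value at most $|v(\pm R)|^{r-1}g(\pm R-\theta_j)$. For Gaussian and log-gamma densities this tends to zero as $R\to\infty$. Hence $L_r\pi_\theta(\sigma)=0$. ∎

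### Proof for Theorem 4.2

Fix $\theta$ in the open set, and let $p_r(\xi)=\sum_j\alpha_j^{r-1}\xi_j^r$. Suppose $p_1(\xi)=\dots=p_m(\xi)=0$ with $\xi\in\mathbb C^m$. Putting $y_j=\alpha_j\xi_j$ gives $\sum_j\alpha_j^{-1}y_j^r=0$ for $1\le r\le m$. Group the indices by the distinct nonzero values of $y_j$. By the Vandermonde determinant, the weights $\alpha_j^{-1}$ sum to zero in each group. They are positive, so there are no groups and $\xi=0$.

The quotient by $(p_1,\dots,p_m)$ therefore has Hilbert series
$$\prod_{r=1}^m(1+z+\dots+z^{r-1})=\sum_dI(m,d)z^d .$$
The pairing $(p,h)\mapsto p(\partial)h$ on forms of degree $d$ is nondegenerate, and $\mathcal H_d(\theta)$ is the annihilator of the degree-$d$ part of the ideal. Thus $\dim\mathcal H_d(\theta)=I(m,d)$.

Let $\mathcal S$ be the space of smooth solutions of $L_1f=\dots=L_mf=0$ on the open set. They are analytic, since $L_2f=0$. Let $\mathcal S_d$ consist of those vanishing to order at least $d$ at $\theta$.

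The operator $L_r$ has order $r$, and its order-$r$ part at $\theta$ is $p_r(\partial)$. If $f\in\mathcal S$ has leading term $h$ of degree $d\ge r$, the Taylor term of degree $d-r$ of $L_rf$ is $p_r(\partial)h$, which must vanish. For $d<r$ it vanishes trivially. Taking the degree-$d$ term therefore gives an injection
$$\mathcal S_d/\mathcal S_{d+1}\hookrightarrow\mathcal H_d(\theta).\tag{2}$$
Every nonzero solution has a leading term, by analyticity. Hence $\mathcal S_d=0$ for $d>\binom m2$, and $\dim\mathcal S\le\sum_dI(m,d)=m!$.

The $m!$ functions $\pi_\theta(\sigma)$ lie in $\mathcal S$ by Lemma 4.1. They are linearly independent on $\mathbb R^m$, because widely spaced utilities make any chosen ranking almost certain. By analyticity they are independent on the open set. So they span $\mathcal S$, and every map (2) is onto. ∎

### Proof for Theorem 4.3

Let $B=B(0,1)$, and define
$$\Phi_\varepsilon(x)=\big(\varepsilon^{-d_i}f_i(\theta+\varepsilon x)\big)_{i\le N},\qquad\Phi_0(x)=(h_i(x))_{i\le N}.$$
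Then $\Phi_\varepsilon=\Phi_0+O(\varepsilon)$ uniformly on $B$. This gives the outer box.

For a unit vector $y\in\mathbb R^N$, the polynomial $y\cdot\Phi_0$ is nonzero, vanishes at $0$, and is annihilated by $\sum_j\alpha_j\partial_j^2$. By the maximum principle, $\max_By\cdot\Phi_0>0$. By compactness, this maximum is at least some $2\rho'>0$ for all unit $y$.

For small $\varepsilon$ we get $\max_By\cdot\Phi_\varepsilon\ge\rho'$ for all unit $y$. By separation, the compact set $\mathrm{conv}\,\Phi_\varepsilon(B)$ contains the Euclidean ball of radius $\rho'$ about $0$. This gives the inner box, with $\rho=\rho'/\sqrt N$. ∎

### Proof for Corollary 4.4

Write $f_i=s_i\cdot\pi$. The numbers $s_i\cdot F$ are affine coordinates on the hyperplane $\sum_\sigma F(\sigma)=1$, with origin $\pi_\theta$. The profile $(1-t)\pi_\theta+tP$ has coordinates $t\,s_i\cdot P$. The largest $d_i$ is $\binom m2$, and the corresponding $s_i$ is nonzero. The two boxes of Theorem 4.3 now give the two bounds on $t(\varepsilon)$.

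Theorem 4.3 also shows that $\pi_\theta$ is an interior point of the set of profiles attainable on $B(\theta,\varepsilon)$. Let $F_0$ be the average of $\pi$ under the uniform measure on that ball. For small $t>0$, we can write $\pi_\theta=tF_0+(1-t)F(\mu)$ with $\mu$ an electorate on the ball. Thus $\pi_\theta$ is the integral of $\pi$ under a measure of full support on the ball. An averaging set of size $n\ge2$ is the required imitation. ∎

### Proof for Proposition 4.5

(a) For PL, $\partial_j=w_j\partial_{w_j}$ and $M_j-1=w_j\partial_{w_j}w_j^{-1}$ as operators. Hence $(M_j-1)^{r-1}\partial_j=w_j\partial_{w_j}^r$. The sum of these operators over $j$ is a linear combination of $L_1,\dots,L_r$, so it annihilates all ranking probabilities. Consequently every derivative of the rational function $x\mapsto\sum_jw_j\mathrm{PL}(w+xe_j)$ vanishes at $0$, and the function is constant.

(b) Let $\mu$ be an imitation on $B(\theta,\varepsilon)$ with at most $m-1$ types, written $\theta+x$. Fix a positive definite quadratic form $q$ on $\mathcal U$, and put $s=\int q(x)\,d\mu$. Then $0<s=O(\varepsilon^2)$.

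Since $\dim\mathcal U=m-1$, some linear form $\ell$ of unit norm takes a constant value $\bar\ell$ on all the displacements $x$. Let $\Delta=\sum_j\alpha_j\partial_j^2$ and $K=\Delta q/\Delta(\ell^2)$. The number $K$ is bounded uniformly in $\ell$. We have $\ell\in\mathcal H_1(\theta)$ and $q-K\ell^2\in\mathcal H_2(\theta)$.

Lift these polynomials to ballot statistics by fixed linear right inverses of the degree-one and degree-two Taylor maps in (2). The lifts vanish at $\theta$, so their $\mu$-averages vanish. Taylor's theorem gives, with uniform constants,
$$\bar\ell=O(s),\qquad s-K\bar\ell^{\,2}=O(\varepsilon s).$$
Thus $s=O(\varepsilon s)$, which is impossible for small $\varepsilon$. ∎

### Proof for Theorem 5.1

Part (a) is contained in Corollary 4.4. For (b), call $(\alpha,\beta)\in\mathbb R^m\times\mathbb R^m$ a *relation at $\theta$* if
$$\sum_j(\alpha_j\partial_j^2+\beta_j\partial_j)\pi_\theta(\sigma)=0\qquad\text{for all }\sigma .$$
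Relations form a vector space containing $(0,\mathbf 1)$, whose multiples we call *trivial*. A relation restricts to a relation on any subset of the alternatives. This is because the ranking probabilities of the subset are ballot statistics that depend only on its own coordinates.

**Step 1: if some polynomial of degree at most two on $\mathcal U$ is not the second-order Taylor polynomial at $\theta$ of a ballot statistic, there is a relation at $\theta$ with $\alpha\neq0$.**

Some nonzero linear functional on these polynomials annihilates the Taylor polynomials of all ballot statistics, including constants. Write it as $\Lambda=\sum A_{jl}\partial_j\partial_l+\sum\beta_j\partial_j$, evaluated at $\theta$, with $A$ symmetric.

Let $P_{jl}=D(\theta_j-\theta_l)$. For distinct $j,l,p,q$, the product $P_{jl}P_{pq}$ is a ballot statistic, by independence of the noise. Since $\Lambda P_{jl}=\Lambda P_{pq}=0$, the product rule gives
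$$0=\Lambda(P_{jl}P_{pq})=2D'(\theta_j-\theta_l)\,D'(\theta_p-\theta_q)\,(e_j-e_l)^{\mathsf T}A(e_p-e_q).$$
As $D'>0$, we get $A_{jp}+A_{lq}=A_{jq}+A_{lp}$ for all distinct indices. It follows that $x_j=(A_{jp}+A_{jq}-A_{pq})/2$ does not depend on the choice of distinct $p,q\ne j$, and that $A_{jl}=x_j+x_l$ for $j\ne l$. Therefore
$$A=\mathrm{diag}(\alpha)+x\mathbf 1^{\mathsf T}+\mathbf 1x^{\mathsf T}$$
for some $\alpha$. The last two terms act as zero on functions on $\mathcal U$, so $(\alpha,\beta)$ is a relation. If $\alpha=0$, then $\Lambda P_{jl}=0$ makes $\beta$ constant. Then $\Lambda$ is zero on $\mathcal U$, a contradiction.

**Step 2: reduction to four alternatives.**

For four alternatives, normalize $\beta_1=0$. A nontrivial relation exists exactly when a certain $24\times7$ matrix, with entries analytic in $\theta$, has rank below 7.

Suppose some $7\times7$ minor is not identically zero. Then the points of $\mathbb R^4$ with a nontrivial relation form a closed null set, invariant under common shifts. Let $\mathcal N$ consist of those $\theta\in\mathcal U$ having some four coordinates in this set. By Step 1 and restriction, the Taylor claim in (b) holds outside $\mathcal N$.

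At such a $\theta$, take $q$ positive definite. The resulting $f$ vanishes at $\theta$ and is positive on a punctured neighborhood. An imitation would have $\int f\,d\mu=0$, so none is supported in that neighborhood.

It remains to assume that **every $\theta\in\mathbb R^4$ has a nontrivial relation**, and to prove that $g$ is exceptional.

**Step 3: there is an open interval $J\ni0$ such that, for three alternatives and $\theta\in J^3$, a relation is determined by $(\alpha_1,\beta_1)$.**

First take $\theta=0$. Since $D'$ is even, $D''(0)=0$. Applying the relation to $P_{jl}$ then shows that $\beta$ is constant.

Let $Q_j$ be the probability that $a_j$ is ranked in the middle. Two integrations by parts give
$$\partial_j^2Q_j(0)=2\int g''G(1-G)=-\int(g^2)'(1-2G)=-2\int g^3 .$$
By symmetry and $Q_1+Q_2+Q_3=1$, we have $\partial_l^2Q_j(0)=\int g^3$ for $l\ne j$. Applying the relation to $Q_j$ yields $3\alpha_j=\alpha_1+\alpha_2+\alpha_3$, so $\alpha$ is constant too.

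Thus at $\theta=0$, a relation with $\alpha_1=\beta_1=0$ is zero. This says that a linear map depending continuously on $\theta$ is injective at $0$. It remains injective nearby.

**Step 4: the three-alternative probabilities are annihilated by (1), for some real $c$ and $\kappa$.**

For $x,y,z\in J$, take a nontrivial relation at $(0,x,y,z)$ with $\beta_1=0$. Step 3, applied to the triples containing $a_1$, shows that $\alpha_1\ne0$. Normalize $\alpha_1=1$.

The triple $\{a_1,a_2,a_3\}$ shows that $(\alpha_2,\beta_2)$ depends only on $(x,y)$. The triple $\{a_1,a_2,a_4\}$ shows that it depends only on $(x,z)$. Hence it is a function $(\alpha(x),\beta(x))$ of $x$ alone. This function is smooth, since it comes from the solution of an injective linear system with smooth coefficients. The calculation at $0$ gives $\alpha(0)=1$ and $\beta(0)=0$.

By symmetry, the coefficients for $a_3$ and $a_4$ are the same functions evaluated at $y$ and $z$. Restricting to $\{a_2,a_3,a_4\}$ and relabeling gives
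$$\sum_{j=1}^3\big(\alpha(\theta_j)\partial_j^2+\beta(\theta_j)\partial_j\big)\pi_\theta(\sigma)=0\qquad\text{on }J^3.\tag{3}$$
Apply $\partial_1+\partial_2+\partial_3$, which annihilates $\pi$ and its derivatives. We find that $(\alpha'(\theta_j),\beta'(\theta_j))_j$ is also a relation.

Put $c=\alpha'(0)$ and $\kappa=\beta'(0)$. At $\theta=(0,x,y)$, this new relation has the same coefficients for $a_1$ as the relation $(c\alpha(\theta_j),\,c\beta(\theta_j)+\kappa)_j$. By Step 3 they coincide, so
$$\alpha'=c\alpha,\qquad\beta'=c\beta+\kappa .$$
Hence $\alpha(x)=e^{cx}$ and $\beta(x)=\kappa E_c(x)$. Equation (3) becomes $L_2\pi=0$, and by analyticity it holds on all of $\mathbb R^3$.

**Step 5: identification of the noise.**

Apply $L_2$ to $P_{12}$ at $\theta_1=x$, $\theta_2=0$:
$$(e^{cx}+1)D''(x)+\kappa E_c(x)D'(x)=0.\tag{4}$$
If $\kappa\le0$, the positive function $D'$ would be nondecreasing on $x>0$, which is impossible for a density. So $\kappa>0$.

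Let $\tilde g$ be an exceptional density with parameters $(c,\kappa)$, and mark its associated objects with tildes. By Lemma 4.1, $L_2\tilde\pi=0$, so $\tilde D$ also satisfies (4). That equation determines $D'$ up to a constant factor, and both $D'$ and $\tilde D'$ are densities. Thus $D=\tilde D$.

Fix a ranking $\sigma$ of three alternatives and let $u(\theta)=\pi_\theta(\sigma)-\tilde\pi_\theta(\sigma)$. If $\|\theta\|\ge2R$, one alternative has utility at least $R$ above both others, or at least $R$ below both. In either model it takes the corresponding extreme rank with probability at least $1-2D(-R)$. The order of the other two has the same distribution in both models. Hence $|u(\theta)|\le4D(-R)$.

So $u$ tends to zero at infinity in $\mathcal U$. If it were not identically zero, it would attain a nonzero global maximum or minimum. Since $L_2u=0$, the maximum principle would make it a nonzero constant, a contradiction. Therefore $\pi=\tilde\pi$ for three alternatives.

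The probability that $a_1$ is first, as a function of $\theta$, gives the joint distribution function of $(Z_2-Z_1,Z_3-Z_1)$. The characteristic functions $\varphi,\tilde\varphi$ of the two noises therefore satisfy
$$\varphi(s)\varphi(t)\varphi(-s-t)=\tilde\varphi(s)\tilde\varphi(t)\tilde\varphi(-s-t).$$
The function $\tilde\varphi$ is Gaussian or equals $\lambda^{-is/c}\Gamma(k+is/c)/\Gamma(k)$, so it has no real zeros. Let $\chi=\varphi/\tilde\varphi$. Taking $t=0$ gives $\chi(s)\chi(-s)=1$, so $|\chi|=1$ and $\chi(s+t)=\chi(s)\chi(t)$. By continuity, $\chi(s)=e^{i\tau s}$ for some real $\tau$. Thus $g$ is a shift of $\tilde g$, and is exceptional. ∎

### Proof for Corollary 5.2

For exceptional noise, a ballot statistic with a local maximum is locally constant, by Lemma 4.1 and the maximum principle. By analyticity it is constant. For other noise, apply Theorem 5.1(b) with a negative definite $q$. ∎

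### Proof for Theorem 6.1

By Lemma 4.1, equation (4) holds. Since $D'$ is even, it gives
$$T(y):=\frac{D(y)-1/2}{D'(0)}=y-\frac{\kappa}{12}y^3+O(|y|^5).\tag{5}$$

*Upper bound.* For $|y|\le\varepsilon$ we have $|y^3-\frac34\varepsilon^2y|\le\varepsilon^3/4$. So $T(y)$ differs from $(1-\kappa\varepsilon^2/16)y$ by at most $\delta=\kappa\varepsilon^3/48+O(\varepsilon^5)$.

Borda chooses $j$ to maximize $\frac1m\sum_l\int T(\theta_j-\theta_l)\,d\mu$. This quantity is within $\delta$ of $(1-\kappa\varepsilon^2/16)\int(\theta_j-\bar\theta)\,d\mu$, where $\bar\theta=\frac1m\sum_l\theta_l$. The regret is therefore at most
$$\frac{2\delta}{1-\kappa\varepsilon^2/16}=\frac{\kappa\varepsilon^3}{24}+O(\varepsilon^5).$$

*Lower bound.* Use the proof of Theorem 4.3 at $\theta=0$, choosing $T(\theta_1-\theta_l)$ for $l\ge2$ as the basis elements of degree one. Here all $\alpha_j=1$, so $p_1,\dots,p_m$ are the power sums. Their ideal contains every homogeneous symmetric polynomial of positive degree.

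Let $\xi$ have independent coordinates, each uniform on $\{-1/3,1/3\}$. For $h\in\mathcal H_d(0)$,
$$\mathbb E\,h(x+\xi)=\prod_j\cosh(\partial_j/3)\,h(x)=h(x),\tag{6}$$
because every term of positive degree in the operator is symmetric.

Let $\nu_\pm$ be the law of a vector that equals $\pm e_1/3+\xi$ with probability $1/2$, and $\mp e_1/3$ otherwise. Both laws have mean zero and are supported on $B(0,1)$. By (6), they give the same value $z=\int\Phi_0\,d\nu_\pm$. For $l\ne1$, the difference $\xi_1-\xi_l$ is symmetric with variance $2/9$, so
$$\int(x_1-x_l)^3\,d\nu_\pm=\pm\tfrac12\cdot3\cdot\tfrac13\cdot\tfrac29=\pm\tfrac19 .$$

We now correct the two laws so that their profiles agree exactly. Put $z_\pm=\int\Phi_\varepsilon\,d\nu_\pm=z+O(\varepsilon)$ and $t=\sqrt\varepsilon$. The vectors $(1-t)(z-z_\pm)/t$ tend to zero. By Theorem 4.3, for small $\varepsilon$ they equal $\int\Phi_\varepsilon\,d\omega_\pm$ for some electorates $\omega_\pm$ on $B(0,1)$.

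Let $\mu_\pm$ be the image of $(1-t)\nu_\pm+t\omega_\pm$ under $x\mapsto\varepsilon x$. Before scaling, both mixtures give $\Phi_\varepsilon$ the average $(1-t)z$. Hence $F(\mu_+)=F(\mu_-)$.

The degree-one coordinates of $z$ vanish, so $\int T(\theta_1-\theta_l)\,d\mu_\pm=0$. By (5), for every $l\ne1$,
$$\int(\theta_1-\theta_l)\,d\mu_\pm=\Big(\pm\frac{\kappa}{108}+o(1)\Big)\varepsilon^3 .$$
A rule selects the same alternative for both electorates. If it selects $a_1$, it has the claimed regret on $\mu_-$. Otherwise it has that regret on $\mu_+$. ∎

### Proof for Proposition 6.2

For $1\le k<m$, let $f_{k,j}$ be the probability that $a_j$ beats all members of a uniformly random set of $k$ other alternatives. This is the expected score of $a_j$ when rank $i$ earns $\binom{m-i}{k}/\binom{m-1}{k}$. It is the average, over those sets $S$, of
$$\int g(t)\prod_{l\in S}G(t+\theta_j-\theta_l)\,dt .$$

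Normalize $\sum_l\theta_l=0$, and put $x=\theta_j$ and $s_d=\frac1m\sum_l\theta_l^d$. By symmetry, the cubic Taylor polynomial of $f_{k,j}$ at $0$ is a combination of $1,s_2,s_3,x,x^2,x^3,xs_2$, with coefficients independent of $j$.

By inclusion-exclusion, averages of monomials over distinct indices are polynomials in power averages, and their coefficients converge as $m\to\infty$ to those for sampling with replacement. For fixed $k$, the coefficients above therefore converge to those of
$$\int g(t-x)\Big(G(t)+\tfrac12s_2g'(t)-\tfrac16s_3g''(t)\Big)^k\,dt .$$
After integration by parts, the limiting coefficients of $x,x^2,x^3,xs_2$ are
$$k\int G^{k-1}\Big(g^2,\ -\tfrac12gg',\ \tfrac16gg'',\ -\tfrac12(g')^2\Big)\,dt.\tag{7}$$

The four functions in parentheses are integrable. They are nonzero multiples of $g^2$ times $1$, $\psi$, $\psi'+\psi^2$ and $\psi^2$, so they are linearly independent. By the Weierstrass theorem in the variable $G(t)$, no nonzero combination of them is orthogonal to all powers of $G$. Hence some four values of $k$ make the vectors (7) independent. The actual coefficient vectors for these four values remain independent for all large $m$.

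A linear combination of the four score vectors therefore has coefficients $(1,0,0,0)$ on $x,x^2,x^3,xs_2$. Under this rule, the expected score of $a_j$ is $\theta_j$, plus a quantity independent of $j$, plus $O(\|\theta\|^4)$. Averaging over the electorate shows that its FP-winner has regret $O(\varepsilon^4)$. ∎
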